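# The Exponent of Tensor Low Cycle Rank Approximation with Two or Three Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Gao and Song gave a relative-error algorithm for approximating a third-order tensor by one of cycle rank $k$. It runs in input sparsity time plus a term exponential in $\mathrm{poly}(k)$. We study how small this term can be when the tensor has few slices.

For $n\times n\times 2$ tensors, the Exponential Time Hypothesis (ETH) rules out time $2^{k^{3-\delta}}$ times a polynomial, for every $\delta>0$. This holds over the real and the complex numbers, even for approximation factor $2^{\mathrm{poly}(k)}$. The exponent $3$ is optimal over the complex numbers at factor $k^2+2$. We give a randomized algorithm for that case with exponential term $k^{O(k^3)}$, although a solution has $\Omega(k^4)$ degrees of freedom.

With three slices, the optimal exponent under ETH is $4$ over both fields, for every factor from $3$ to $2^{\mathrm{poly}(k)}$. The same construction gives an unconditional bound: no deterministic algorithm estimates the optimal error of a sparse three-slice tensor within a factor $2$ in time $(\text{input length})^{2-\delta}$.

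## 1 Introduction

Zhao, Panigrahi, Ge and Arora [ZPGA23] connected attention models with the Inside–Outside algorithm for probabilistic context-free grammars. The recursion for the inside probabilities $p_{\rm in}(i,j,a)$ contracts three arrays along a cycle. This led Deng, Gao and Song [DGS23] to the following rank, also known as tensor ring rank.

**Definition 1.1 (Cycle rank).** Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. A tensor $B\in\mathbb F^{n\times n\times m}$ has cycle rank at most $k$ over $\mathbb F$ if there are *cores* $U,V,W$ over $\mathbb F$ with
$$B_{a,b,c}=\sum_{i,j,l=1}^k U_{a,i,j}V_{b,j,l}W_{c,l,i}.$$
We write $\mathrm{OPT}_{\mathbb F}(A)$ for the infimum of $\|A-B\|_F^2$ over these tensors.

The algorithm of [DGS23] achieves factor $1+\epsilon$ in time
$$O(\mathrm{nnz}(A))+n\,\mathrm{poly}(k,1/\epsilon)+\exp(O(k^6/\epsilon)).$$
Its final polynomial involves only $O(k^4/\epsilon)$ unknowns, so the solver quoted there already gives $\exp(O(k^4/\epsilon))$. Counting unknowns cannot go below $k^4$, because the $k^2\times k^2\times2$ tensors of cycle rank $k$ form a set of dimension $\Theta(k^4)$.

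The inside tensor has one slice for each non-terminal $a$. For a fixed grammar it therefore has two long modes and one mode of constant size. This suggests a question: *does the exponential term shrink when the number $m$ of slices is constant?* For $m=1$ it disappears, since a matrix has cycle rank at most $k$ exactly when its rank is at most $k^2$.

### 1.1 Our Result

An *$\alpha$-approximation over $\mathbb F$* takes $A$, $k$ and $\gamma>0$. It outputs cores over $\mathbb F$ whose tensor $B$ satisfies $\|A-B\|_F^2\le\alpha\cdot\mathrm{OPT}_{\mathbb F}(A)+\gamma$. We allow $\gamma$ because the infimum need not be attained. Times count bit operations, and "poly" means polynomial in $n$, $k$, the input length and $\log(1/\gamma)$.

**Theorem 1.2 (Two slices, informal version of Theorems 5.6, 6.2 and 6.3).** For $n\times n\times2$ tensors:

1. Under ETH, for all constants $a,\delta>0$, no $2^{k^a}$-approximation over $\mathbb R$ or $\mathbb C$ runs in time $2^{k^{3-\delta}}\cdot\mathrm{poly}$.
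2. Over $\mathbb C$, a randomized $(k^2+2)$-approximation runs in time $k^{O(k^3)}\cdot\mathrm{poly}$.
3. If the output may have cycle rank $k+1$, factor $2$ is achievable in randomized polynomial time over both fields.

**Theorem 1.3 (Three slices, informal version of Theorems 5.6 and 6.3).** For $n\times n\times3$ tensors over either field, a $3$-approximation runs in time $2^{O(k^4)}\cdot\mathrm{poly}$. Under ETH, no $2^{k^a}$-approximation runs in time $2^{k^{4-\delta}}\cdot\mathrm{poly}$.

**Theorem 1.4 (Sparse inputs, informal version of Theorem 5.7).** Unconditionally, no deterministic algorithm estimates $\mathrm{OPT}$ within a factor $2$ in time $\mathrm{nnz}(A)^{2-\delta}$ on $n\times n\times3$ tensors with $n^{o(1)}$-bit entries, when $k$ is part of the input.

For randomized algorithms, the ETH bounds use randomized ETH. Padding with zero slices transfers the lower bounds to the cubic tensors of [DGS23].

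Two cases remain open for two slices: real cores, and complex cores with small factors such as $1+\epsilon$. The lower bound with exponent $3$ holds in both, but we do not match it.

**Roadmap.** Section 2 reviews earlier work, and Section 3 outlines the arguments. Section 4 collects notation and cited tools. Section 5 proves the lower bounds, and Section 6 gives the algorithms.

## 2 Related Work

**Tensor low-rank approximation.** Song, Woodruff and Zhong [SWZ19] gave fixed-parameter algorithms for classical, Tucker and train rank. They also proved ETH bounds of $2^{\Omega(k^{1-o(1)})}$ for classical rank $k$ and $2^{\Omega(\epsilon^{-1/4})}$ for rank one. Rank-one approximation is NP-hard [HL13]. Further algorithms, and lower bounds in terms of $\epsilon$, appear in [MWZ24]. The rank-one bounds apply to cycle rank one, but they say nothing about the dependence on $k$. We know of no published lower bound on that dependence for cycle rank.

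**Geometry of tensor rings.** The set of tensors of bounded cycle rank need not be closed [LQY12]. The closest work to ours is by Bernardi and Gesmundo [BG26], who determine the dimension and generic normal form of triangular networks with two slices. The codimension $k^3-k$ that we use is a case of their formula. Part 3 of Theorem 1.2 is an algorithmic form of their Theorem 3.1, included to show that the hardness depends on the exact rank.

**Earlier ideas used in the proofs.** We obtain entrywise products from matrix products by Strassen's degeneration [Str87] and Bini's interpolation [Bin80]. See [CLVW20] for their use in tensor networks. Checking consistency by sorting is standard in quasi-linear reductions [GS89]. Integral geometry and Lelong's volume bound have been combined to study condition numbers [Dem88, BCL06]. Our rounding of random real numbers follows Koiran [Koi95].

## 3 Technique Overview

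**Cycle rank as eigenvalue multiplicity.** Let $n=k^2$, and let $B_1$ be invertible. Then $(B_1,B_2)$ has cycle rank at most $k$ exactly when $B_1^{-1}B_2$ is similar to some $Z\otimes I_k$. Generically, this means $k$ eigenvalues of multiplicity $k$. These are about $k^3$ conditions, and both of our two-slice bounds come from this count.

**Formulas as matrix equations.** We encode a formula with $k^{3-o(1)}$ clauses in $O(k)$ equations between matrices of size about $k$. We can also encode $k^{4-o(1)}$ clauses in $k^{o(1)}$ equations between matrices of size $k^{2-o(1)}$.

**One test for each equation.** We write an equation as $\mathsf X\mathsf Y=I$, padded so that $\left[\begin{smallmatrix}0&\mathsf X\\ \mathsf Y&0\end{smallmatrix}\right]$ always has the eigenvalue $1$. When $\mathsf X\mathsf Y$ is $k\times k$, that eigenvalue has a $k$-dimensional eigenspace exactly when the equation holds. A third slice lets us test much larger matrices, one $k\times k$ block at a time.

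**Making the error hold the unknowns.** An ill-conditioned change of bases makes one block of the error act as the unknowns, and makes the rest of the error negligible. Large spectral shifts then separate the tests from each other.

**Searching in the codimension.** The algorithm intersects the solution variety with random affine subspaces of dimension $k^3-k$ through the input. A complex variety has large volume near each of its points. Hence the intersection contains a nearby solution with probability $k^{-O(k^3)}$.

## 4 Preliminary

Section 4.1 fixes notation. Section 4.2 restates cycle rank in terms of matrix algebras. Sections 4.3 and 4.4 state the results that we cite.

### 4.1 Notations

We assume $k\ge2$. The slices of $A$ are the matrices $A_1,\dots,A_m$, and $PAQ$ is the tensor with slices $PA_cQ$. The norm $\|\cdot\|$ is the spectral norm for matrices and the Euclidean norm for vectors. In a matrix identity, $O(x)$ denotes a matrix of norm $O(x)$. We write $|A|$ for the bit length of the list of nonzero entries of $A$ and their positions.

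### 4.2 Cycle Rank and Matrix Algebras

After flattening $U,V$ and setting $(Z_c)_{i,l}=W_{c,l,i}$, Definition 1.1 becomes
$$B_c=U(Z_c\otimes I_k)V,\qquad U\in\mathbb F^{n\times k^2},\quad Z_c\in\mathbb F^{k\times k},\quad V\in\mathbb F^{k^2\times n}.\tag{1}$$
In particular, the map $B\mapsto PBQ$ never increases cycle rank.

A *$k$-fold algebra* is a set $\mathcal A=\{V^{-1}(Z\otimes I_k)V:Z\in\mathbb C^{k\times k}\}$, where $V$ is invertible.

**Lemma 4.1.** Let $n=k^2$. If $B$ has cycle rank at most $k$ over $\mathbb C$ and $B_1$ is invertible, then all $B_1^{-1}B_c$ lie in one $k$-fold algebra. Every $k$-fold algebra $\mathcal A$ has the following properties.

- It contains the resolvents of its elements, and hence their contour integrals.
- Every nonzero eigenspace of an element has dimension at least $k$.
- If $e\in\mathcal A$ is an idempotent of rank $k$, then $e\mathcal Ae=\mathbb Ce$.

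*Proof.* In (1), the matrices $U,Z_1,V$ must be invertible. Thus $B_1^{-1}B_c=V^{-1}(Z_1^{-1}Z_c\otimes I_k)V$. The first two properties are immediate. For the third, $e$ corresponds to a rank-one idempotent of $\mathbb C^{k\times k}$. ∎

### 4.3 Complexity Tools

By sparsification [IPZ01], ETH implies that 3SAT with $\nu$ clauses has no $2^{o(\nu)}$-time algorithm. Randomized ETH implies the same for bounded-error algorithms.

**Fact 4.2.** The following hold for multitape nondeterministic time.

1. For every $\delta\in(0,1)$, $\mathrm{NTIME}(2^{|x|})\not\subseteq\mathrm{NTIME}(2^{(1-\delta)|x|})$ [SFM78].
2. A random access machine with logarithmic word size and time $t\ge|x|$ can be simulated in nondeterministic time $t\,\mathrm{polylog}\,t$ [GS89].
3. For every language in $\mathrm{NTIME}(2^{|x|})$, membership of $x$ is equivalent to satisfiability of a 3CNF with $2^{|x|}\mathrm{poly}(|x|)$ variables and clauses. A circuit mapping the index of a clause to that clause can be built in time $\mathrm{poly}(|x|)$ [FLMV05, Wil14].

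### 4.4 Geometric Tools

**Fact 4.3 ([BPR06]).** A subset of $\mathbb R^v$ defined by sign conditions on at most $\Delta$ polynomials of degree at most $\Delta$, where $\Delta\ge2$, has at most $\Delta^{O(v)}$ connected components. Suppose the coefficients are $b$-bit integers. Then in time $\Delta^{O(v)}\mathrm{poly}(b)$ one can decide whether the set is nonempty and, if so, compute an algebraic point in it.

**Fact 4.4 (Lelong and Crofton, see [Chi89, §§14–15]).** Let $\mathcal V\subset\mathbb C^N$ be an irreducible algebraic variety of dimension $\ell$. Define
$$\Theta(x,\rho)=\frac{\mathrm{vol}_{2\ell}(\mathcal V\cap\mathrm{Ball}(x,\rho))}{\pi^\ell\rho^{2\ell}/\ell!}.$$

1. If $x\in\mathcal V$, then $\Theta(x,\rho)\ge1$.
2. If $x\notin\mathcal V$, then $\Theta(x,\rho)$ is the expected number of points in $\mathcal V\cap(x+\mathcal L)\cap\mathrm{Ball}(x,\rho)$. Here $\mathcal L$ is a uniformly random complex linear subspace of dimension $N-\ell$.

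## 5 Lower Bounds for Cycle Rank

Sections 5.1–5.3 give three reductions, and Section 5.4 combines them.

### 5.1 From Formulas to Array Programs

An *array* is a function $\{0,1\}^L\to\{0,1\}$. A *program* of length $\ell$ is a sequence of $\ell$ arrays, each of one of the following kinds:

- a guessed array, an explicitly given array, or the all-ones array;
- a coordinate array $p\mapsto p_b$;
- the pointwise NAND of two earlier arrays;
- a *flip* $p\mapsto f(p\oplus e_b)$ of an earlier array $f$.

The program *accepts* if some choice of the guesses makes its last array all ones.

**Lemma 5.1.** Let $\varphi$ be a 3CNF with $2^{L-2}$ clauses, whose variables have $L$-bit names. One can construct a program of length $O(L^3)$ that accepts exactly when $\varphi$ is satisfiable. If a circuit of size $\ell_0$ maps clause indices to clauses, the program can have length $O(L^3+\ell_0)$ and no explicit arrays.

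*Proof.* A position consists of a clause and one of four slots. The slots hold the three literals, with one repeated. Store the variable name and the sign of each literal in $L+1$ arrays. These are either explicit or computed by running the circuit pointwise on coordinate arrays.

Guess an array $f$ of variable values. Flips along the two slot bits let us compute whether each clause is satisfied.

It remains to check that equal names have equal values. Sort the records $(\text{name},f)$ lexicographically with the bitonic network [Bat68]. It has $O(L^2)$ rounds. Each round compares $p$ with $p\oplus e_b$ for one fixed $b$, and at most two coordinates of $p$ determine which record $p$ keeps. A round therefore takes $O(L)$ instructions.

Sort the records $(\text{name},\neg f)$ in the same way. Each name occupies the same interval in both lists. Its value bits read $0^i1^j$ in the first list and $0^j1^i$ in the second. These strings are complementary exactly when $i=0$ or $j=0$. The last array is the conjunction of this pointwise check and the clause check. ∎

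### 5.2 From Array Programs to Matrix Equations

**Definition 5.2.** An *$(h,s)$-system* has at most $h$ unknown $s\times s$ matrices and at most $h$ equations of the forms
$$X_u=C,\qquad X_u=SX_vS'+X_w,\qquad X_u=X_vX_w.$$
The unknowns within one equation are distinct. The coefficients $C,S,S'$ are rational, and $S,S'$ have at most one nonzero entry in each row and column. The *residual* of an equation is its left side minus its right side.

**Lemma 5.3.** Let $L\ge2d^2$, and consider a program of length $\ell$. One can construct an $(h,s)$-system and an integer $K_0$, where
$$s=2^{d^2+d},\qquad h=\ell\cdot2^{L-2d^2+O(d)},\qquad K_0=2^{2^{O(d)}}.$$
The coefficients have norm at most $K_0$ and entries of $2^{O(d)}$ bits. Moreover:

1. If the program accepts, there is a real solution with all $\|X_v\|\le K_0$.
2. Let $R\ge K_0$. If complex matrices of norm at most $R$ give residuals of norm at most $R^{-3}$, then the program accepts.
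3. The construction takes time polynomial in $hs$. If there are no explicit arrays, it takes time $hs2^{O(d)}$, and each $C$ has at most one nonzero entry.

*Proof.* Put $q=2^d$, and index rows and columns by $\{0,\dots,2q-1\}^d$. The *data entries* are those whose row and column both lie in $\{0,\dots,q-1\}^d$. There are $2^{2d^2}$ of them. We store each array in the data entries of $2^{L-2d^2}$ unknowns, with zeros elsewhere.

**Digitwise maps.** Let $\Phi$ be a linear map on $2q\times2q$ matrices. Then $\Phi^{\otimes d}$ is a composition of $d$ maps, each acting on one digit. Each of these is a sum of at most $(2q)^4$ maps $X\mapsto SXS'$ of the allowed kind. So $2^{O(d)}$ equations compute $\Phi^{\otimes d}(X)$. For example, the matrix $\mathbf 1$ with ones on the data entries arises in this way from a matrix with one nonzero entry.

**Entrywise products.** For $z\neq0$ and $0\le i,l<q$, define
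$$\Phi_z(x)_{i,j}=z^{(j-i)^2}x_{i,j-i},\qquad \Psi_z(y)_{j,l}=z^{l^2-2jl}y_{j-l,l},\qquad \Xi_z(w)_{i,l}=z^{2il}w_{i,l}.$$
The first formula applies when $0\le j-i<q$, and the second when $0\le j-l<q$. All other output entries are zero. Then
$$\Xi_z\big(\Phi_z(x)\Psi_z(y)\big)_{i,l}=\sum_j z^{(j-i-l)^2}x_{i,j-i}\,y_{j-l,l}.$$
This is a polynomial in $z$ of degree less than $q^2$, with constant term $x_{i,l}y_{i,l}$.

Let $X\odot Y$ be the entrywise product on the data entries, with zeros elsewhere. Take the $d$-th tensor power of the identity above, and interpolate at $g=dq^2$ points. This gives
$$X\odot Y=\sum_{z=1}^{g}(-1)^{z-1}\binom gz\,\Xi_z^{\otimes d}\big(\Phi_z^{\otimes d}(X)\,\Psi_z^{\otimes d}(Y)\big).$$

**The system.** For every matrix $X$ that stores part of an array, impose $X=X\odot X$. Also impose the relation for its instruction:

- $X=C$ or $X=\mathbf 1$ for a given array;
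- $X=S\mathbf 1S'$, with diagonal $0/1$ matrices $S,S'$, for a coordinate array;
- $X=\mathbf 1-X'\odot X''$ for a NAND;
- $X=SX'S'$, with permutation matrices $S,S'$ and the appropriate stored part $X'$, for a flip.

Impose $X=\mathbf 1$ on the parts of the last array. Expand each relation into a straight-line list of $2^{O(d)}$ equations with fresh intermediate unknowns. Every path through such a list meets at most one product. An accepting run gives a real solution with norms $2^{2^{O(d)}}$. This proves Parts 1 and 3.

For Part 2, the linear equations in one list amplify errors by a total factor of at most $2^{2^{O(d)}}$. A product contributes a further factor $O(R)$. For large enough $K_0$, each relation therefore holds up to $2^{2^{O(d)}}R\cdot R^{-3}\le10^{-3}$.

Every data entry $x$ then has $|x(x-1)|\le10^{-3}$, so it is within $1/500$ of $0$ or $1$. Round all data entries. Each entrywise relation now compares two integers that differ by less than $1$, so it holds exactly. The rounded arrays form an accepting run. ∎

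### 5.3 From Matrix Equations to Tensors

**Lemma 5.4.** There is an absolute constant $c_0$ such that the following holds. Suppose that:

- we are given an $(h,s)$-system, and $\mu=\lceil s/(k-1)\rceil$ satisfies $24h\mu\le k$;
- either $m=3$, or $m=2$ and $\mu=1$;
- $n=k^2$, and $R\ge K\ge n$ are integers, where $K$ bounds the norms of the coefficients.

Then one can construct $A\in\mathbb Q^{n\times n\times m}$, in time polynomial in $n$, $\log R$ and the bit length $b$ of the coefficient entries, with the following properties.

1. If the system has a real solution with norms at most $K$, then $\mathrm{OPT}_{\mathbb R}(A)\le K^{c_0}$.
2. If $\mathrm{OPT}_{\mathbb C}(A)<R^2$, then there are complex matrices of norm at most $R$ whose residuals have norm at most $R^{-3}$.
3. If $m=3$ and each $C$ has at most one nonzero entry, then $\mathrm{nnz}(A)=O(h^2n)$. The entries have $\mathrm{poly}(h,b,\log R)$ bits, and the construction takes time $n\,\mathrm{poly}(h,b,\log R)$.

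*Proof.* Set $\theta=1$ if $m=3$, and $\theta=1/n$ if $m=2$. Let $\tau=R^{-c_1/\theta^2}$ for a large absolute integer $c_1$. None of the exponents written $O(1)$ below depends on $c_1$.

**Step 1. Tests.** Let $J\in\{0,1\}^{\mu k\times s}$ have as its columns distinct standard basis vectors whose indices are not divisible by $k$. Write $\overline X=JXJ^\top$. A *test with residual $\rho$* is a matrix of size $3\mu k$ of the form
$$\begin{bmatrix}H\otimes I_k&\mathsf X\\ \mathsf Y&0\end{bmatrix},\qquad \mathsf X\in\mathbb C^{\mu k\times2\mu k},\quad \mathsf Y\in\mathbb C^{2\mu k\times\mu k},\quad \mathsf X\mathsf Y=I+\overline\rho.$$
If $m=2$, then $H=0$. If $m=3$, then $H$ is the $\mu\times\mu$ matrix with ones in its first row and column and zeros elsewhere.

Each equation has a *main test*, whose residual is that of the equation. For $X_u=X_vX_w$, take
$$\mathsf X=\begin{bmatrix}I&-\overline{X_v}\end{bmatrix},\qquad \mathsf Y=\begin{bmatrix}I+\overline{X_u}\\ \overline{X_w}\end{bmatrix}.$$
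For the other equations, take $\mathsf X=[I\ \ 0]$ and $\mathsf Y=\left[\begin{smallmatrix}I+\overline\rho\\0\end{smallmatrix}\right]$. Each unknown occurs at most once, so main test $t$ has the form $M_t+\sum_vP_{t,v}X_vQ_{t,v}$.

Put $p=h\mu k$. Let $F$ be a $p\times p$ matrix with $s\times s$ blocks $F_{uv}$ indexed by pairs of unknowns. Any remaining rows and columns are unused. Concatenate the $P_{t,v}$ into $P_t$ and stack the $Q_{t,v}$ into $Q_t$, filling with zeros. Then
$$M_t+P_tFQ_t=M_t+\sum_{u,v}P_{t,u}F_{uv}Q_{t,v}.\tag{2}$$

To control the terms with $u\ne v$, add a *cross test* for each ordered pair of distinct unknowns in a common equation. It has residual $F_{uv}$ and uses the second choice of $\mathsf X,\mathsf Y$ above. It too has the form $M_t+P_tFQ_t$. There are at most $7h$ tests in all.

**Step 2. The tensor.** Divide $[n]$ into blocks. Blocks $1$ and $2$ have size $p$, each test has its own block $t\ge4$, and block $3$ takes the remaining coordinates. This is possible because $23h\mu k<k^2$. All block sizes are multiples of $k$. For $t\le3$, set $M_t$, $P_t$ and $Q_t$ to zero, except that $P_1=I_p$ and $Q_2=I_p$.

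Let $\pi_t$ be the coordinate projection onto block $t$. Put
$$D=\sum_t t\,\pi_t,\qquad M=\bigoplus_tM_t.$$
Stack the $P_t$ into $P_0\in\mathbb Q^{n\times p}$, and concatenate the $Q_t$ into $Q_0\in\mathbb Q^{p\times n}$.

Cut each test block into *pieces*: its first $\mu$ groups of $k$ consecutive coordinates, and one piece containing its last $2\mu k$ coordinates. Give all pieces distinct labels in $[n]$. Let $G$ be the diagonal matrix of these labels, with zeros on blocks $1,2,3$.

Let $\widehat P$ be the identity with its columns in block $1$ replaced by $P_0$. Let $\widehat Q$ be the identity with its rows in block $2$ replaced by $Q_0$. Since $(\widehat P-I)^2=(\widehat Q-I)^2=0$, their inverses are $2I-\widehat P$ and $2I-\widehat Q$. Set
$$P=\widehat P\big(\pi_1+\tau(I-\pi_1)\big),\qquad Q=\big(\pi_2+\tau(I-\pi_2)\big)\widehat Q.$$
Then $\|P\|,\|Q\|\le K^{O(1)}$ and $\|P^{-1}\|,\|Q^{-1}\|\le K^{O(1)}/\tau$. If $E$ is a matrix whose $(1,2)$ block is $F$, then
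$$PEQ=P_0FQ_0+O(\tau K^{O(1)}\|E\|).\tag{3}$$
There is no error term when the other blocks of $E$ vanish.

The slices of $A$ are
$$A_1=\tau^{-4}P^{-1}Q^{-1},\qquad A_2=P^{-1}(\tau^{-3}D+M)Q^{-1},\qquad A_3=\tau^{-1}P^{-1}GQ^{-1},$$
where $A_3$ is omitted if $m=2$.

Under the hypothesis of Part 3, $M$ has $O(n)$ nonzero entries. Every row and column of $P^{-1}$ and $Q^{-1}$ has $O(h)$ nonzero entries. Part 3 follows.

**Step 3. A solution gives a nearby tensor.** Let $F$ be block diagonal, with the real solution on its diagonal. Put $N=M+P_0FQ_0$, and let $N_0=\sum_t\pi_tN\pi_t$.

Every test in $N_0$ has $\mathsf X\mathsf Y=I$. On its last piece, take as a new basis the columns of $\mathsf Y$ followed by a basis of $\ker\mathsf X$. In this basis, $\mathsf X=[I\ \ 0]$ and $\mathsf Y=\mathsf X^\top$, while $D$ and $G$ are unchanged. Thus $D,N_0,G$ are simultaneously similar over $\mathbb R$ to matrices of the form $Z\otimes I_k$.

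Define
$$\Sigma=\sum_{t\ne t'}\frac{\pi_tN\pi_{t'}}{t'-t},\qquad T=I+\tau^3\Sigma.$$
Then $\Sigma D-D\Sigma=N-N_0$, and so
$$T(\tau^{-3}D+N_0)-(\tau^{-3}D+N)T=\tau^3(\Sigma N_0-N\Sigma).$$
Since $\|\Sigma\|\le K^{O(1)}$ and $\|T^{-1}\|\le2$, we get
$$T(\tau^{-3}D+N_0)T^{-1}=\tau^{-3}D+N+O(\tau^3K^{O(1)}),\qquad TGT^{-1}=G+O(\tau^3K^{O(1)}).$$

By (1), the tensor
$$B=P^{-1}T\,\big(\tau^{-4}I,\ \tau^{-3}D+N_0,\ \tau^{-1}G\big)\,T^{-1}Q^{-1}$$
has real cycle rank at most $k$. We have $B_1=A_1$. By (3), $B_2-A_2$ is $F$, placed in block $(1,2)$, plus $O(\tau K^{O(1)})$. Finally, $B_3-A_3=O(K^{O(1)})$, and this slice is dropped if $m=2$. Since $n\le K$, Part 1 follows.

**Step 4. A nearby tensor gives an algebra.** Suppose $B=A+E$ has complex cycle rank at most $k$, with $\|E\|_F<R$. Let $F$ be the $(1,2)$ block of $E_2$, and put $N=M+P_0FQ_0$.

The matrix $PB_1Q=\tau^{-4}(I+\tau^4PE_1Q)$ is invertible. Apply Lemma 4.1 to $PBQ$ and use (3). We obtain a $k$-fold algebra $\mathcal A$ containing
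$$C_2=(I+\tau^4PE_1Q)^{-1}(\tau^{-3}D+M+PE_2Q)=\tau^{-3}D+\widetilde N,$$
where $\widetilde N=N+O(\tau R^{O(1)})$. If $m=3$, it also contains
$$C_3=(I+\tau^4PE_1Q)^{-1}(G+\tau PE_3Q)=G+O(\tau R^{O(1)}).$$

On the circle $|z-t\tau^{-3}|=\tau^{-3}/2$, the matrix $Y(z)=(z-\tau^{-3}D)^{-1}$ has norm at most $2\tau^3$. Hence
$$(z-C_2)^{-1}=Y(z)+Y(z)\widetilde NY(z)+O(\tau^9R^{O(1)}).$$
Multiply by $z-t\tau^{-3}$ and integrate over this circle. The first term has no residue, and the second has residue $\pi_t\widetilde N\pi_t$. The remainder contributes $O(\tau^3R^{O(1)})$. The integral lies in $\mathcal A$, so
$$\mathrm{dist}(\pi_tN\pi_t,\mathcal A)\le\tau R^{O(1)}.\tag{4}$$

If $m=3$, let $e$ be the coordinate projection onto a piece. Integrate the resolvent of $C_3$ over the circle of radius $1/2$ around the label of that piece. This gives an idempotent
$$e'\in\mathcal A\quad\text{with}\quad\|e'-e\|\le\tau R^{O(1)}.\tag{5}$$
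The traces of $e'$ and $e$ differ by less than $1$, so their ranks agree.

**Step 5. Reading off the residuals.**

**Claim 5.5.** Let $\Lambda$ be an $n\times n$ matrix of norm $R^{O(1)}$. Suppose it is a test with residual $\rho$ on one test block and is zero elsewhere. If $\|\Lambda-\Lambda'\|\le\eta$ for some $\Lambda'\in\mathcal A$ and $\tau\le\eta\le1$, then $\|\rho\|\le R^{O(1)}\eta^\theta$.

*Proof for $m=2$.* Here $\mathsf X\mathsf Y$ is $k\times k$, and it fixes the last standard basis vector $x_0$. Thus $(x_0,\mathsf Yx_0,0)$ is an eigenvector of $\Lambda$ with eigenvalue $1$. It follows that
$$|\det(\Lambda'-I)|\le\eta(\|\Lambda'\|+1)^{n-1}.$$
So $\Lambda'$ has an eigenvalue $\lambda$ with $\eta':=\eta+|\lambda-1|\le R^{O(1)}\eta^{1/n}$. If $\eta'>1/4$, the claim follows from $\|\rho\|\le R^{O(1)}$.

Otherwise, take a unit vector $(x,y,z)$ in the $\lambda$-eigenspace of $\Lambda'$. Here $x\in\mathbb C^k$, $y\in\mathbb C^{2k}$, and $z$ lies outside the test block. Each of $\|\mathsf Xy-x\|$, $\|\mathsf Yx-y\|$ and $\|z\|$ is at most $\eta'$. Therefore
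$$\|\overline\rho x\|\le(1+\|\mathsf X\|)\eta',\qquad (1+\|\mathsf Y\|)\|x\|\ge1-2\eta'\ge\tfrac12.$$
The second inequality shows that $(x,y,z)\mapsto x$ is injective on the eigenspace. That space has dimension at least $k$ by Lemma 4.1, so the map is onto $\mathbb C^k$. Hence $\|\rho\|\le2(1+\|\mathsf X\|)(1+\|\mathsf Y\|)\eta'$.

*Proof for $m=3$.* Let $e_1,\dots,e_\mu$ project onto the small pieces of the test, and let $e_0$ project onto its last piece. For $a,b\in[\mu]$, consider
$$e_1\Lambda e_a\Lambda e_0\Lambda e_b\Lambda e_1.$$
This is the $k\times k$ block $(\mathsf X\mathsf Y)_{ab}$, placed on the first piece. Replace every factor by its primed version. By (5), the product changes by at most $R^{O(1)}\eta$. By Lemma 4.1, it becomes $\lambda e_1'$ for a scalar $\lambda$, and $|\lambda|\le R^{O(1)}$ because $\|e_1'\|\ge1$.

Thus $\overline\rho_{ab}$ is within $R^{O(1)}\eta$ of a scalar matrix. Its last diagonal entry is zero by the choice of $J$, so $\|\overline\rho_{ab}\|\le R^{O(1)}\eta$. Summing over $a,b$ proves the claim. ∎

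Apply the claim to the cross tests, using (4). This gives $\|F_{uv}\|\le R^{O(1)}\tau^\theta$ whenever $u\neq v$ occur in a common equation.

Now set $X_v=F_{vv}$, so that $\|X_v\|\le R$. By (2) and (4), each main test evaluated at these matrices is within $R^{O(1)}\tau^\theta$ of $\mathcal A$. A second application of the claim bounds its residual by $R^{O(1)}\tau^{\theta^2}=R^{O(1)-c_1}$. For large $c_1$ this is at most $R^{-3}$, which proves Part 2. ∎

### 5.4 Main Lower Bounds

**Theorem 5.6 (Formal version of the lower bounds in Theorems 1.2 and 1.3).** Fix $m\in\{2,3\}$ and $a,\delta>0$. Suppose there is an algorithm that:

- takes a rational tensor $A$ of size $k^2\times k^2\times m$;
- runs in time $2^{k^{m+1-\delta}}\mathrm{poly}(k,|A|)$;
- outputs cores, with rational real and imaginary parts, of a tensor $B$ of cycle rank at most $k$ satisfying $\|A-B\|_F^2\le2^{k^a}\,\mathrm{OPT}_{\mathbb R}(A)+1$.

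Then ETH is false. If the algorithm is randomized and succeeds with probability $2/3$, then randomized ETH is false.

Since $\mathrm{OPT}_{\mathbb C}\le\mathrm{OPT}_{\mathbb R}$, the statement covers both fields.

*Proof.* We may assume that $a$ is an integer and $\delta\le1$. Let $\varphi$ have $\nu$ clauses. Put $L=3d^2$ if $m=2$, and $L=2d^2$ if $m=3$, where $d$ is least with $2^{L-2}\ge\nu$. Then $2^L=\nu2^{O(d)}=\nu^{1+o(1)}$. Repeat clauses until there are $2^{L-2}$, and apply Lemmas 5.1 and 5.3.

If $m=2$, both $h$ and $s$ are $2^{d^2+O(d)}$. Take
$$k=\max\{s+1,24h\}=\nu^{1/3+o(1)}.$$
If $m=3$, then $h=2^{O(d)}$. Take the least $k\ge2$ with $24h\lceil s/(k-1)\rceil\le k$, so that
$$k=\Theta(\sqrt{hs}+h)=\nu^{1/4+o(1)}.$$

Apply Lemma 5.4 with $K=\max\{K_0,k^2\}$ and the least integer $R\ge K$ satisfying $R^2>2^{k^a}K^{c_0}+1$. Since $\log R\le\mathrm{poly}(k)$, the reduction takes polynomial time.

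If $\varphi$ is satisfiable, then $\mathrm{OPT}_{\mathbb R}(A)\le K^{c_0}$, so the algorithm returns squared error below $R^2$. If $\varphi$ is unsatisfiable, Part 2 of Lemmas 5.3 and 5.4 gives $\mathrm{OPT}_{\mathbb C}(A)\ge R^2$.

We can evaluate the error exactly in time polynomial in the input and output lengths. This decides $\varphi$ in time $2^{O(k^{m+1-\delta})}=2^{o(\nu)}$. ∎

**Theorem 5.7 (Formal version of Theorem 1.4).** Fix $\delta\in(0,1)$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$. No deterministic random access machine with logarithmic word size computes a number in $[\mathrm{OPT}_{\mathbb F}(A),\,2\,\mathrm{OPT}_{\mathbb F}(A)+1]$ in time $O(|A|^{2-\delta})$. This holds for rational $n\times n\times3$ tensors with $n=k^2$ and with $n^{1+o(1)}$ nonzero entries of $n^{o(1)}$ bits each.

*Proof.* Choose a language in $\mathrm{NTIME}(2^{|x|})\setminus\mathrm{NTIME}(2^{(1-\delta/3)|x|})$, and put $\nu=2^{|x|}$. Apply the three-slice reduction to the formula of Fact 4.2, with $R$ chosen for factor $2$. Use the circuit form of Lemma 5.1, so that the formula is never written out.

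The program has length $\mathrm{polylog}\,\nu$ and no explicit arrays. Thus $n=\nu^{1/2+o(1)}$, while $h$, $b$ and $\log R$ are $\nu^{o(1)}$. By Part 3 of Lemmas 5.3 and 5.4, the tensor has the stated form and is built in time $\nu^{1/2+o(1)}$.

Comparing the estimate with $R^2$ would decide the language in time $\nu^{1-\delta/2+o(1)}$. By the simulation in Fact 4.2, this contradicts the choice of the language. ∎

## 6 Algorithms for Few Slices

### 6.1 Reduction to a Small Tensor

Put $r=k^2$. By padding with zeros, assume $n\ge r$. The following argument is the usual one for the truncated higher-order singular value decomposition.

**Lemma 6.1.** Let $P,Q\in\mathbb F^{n\times r}$ contain the top $r$ left singular vectors of $[A_1\cdots A_m]$ and $[A_1^*\cdots A_m^*]$, respectively. Let $C=P^*AQ$. Then $\mathrm{OPT}_{\mathbb F}(C)\le\mathrm{OPT}_{\mathbb F}(A)$, and every $B\in\mathbb F^{r\times r\times m}$ satisfies
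$$\|A-PBQ^*\|_F^2\le2\,\mathrm{OPT}_{\mathbb F}(A)+\|C-B\|_F^2.$$

*Proof.* The map $X\mapsto P^*XQ$ increases neither distances nor cycle rank, which gives the first claim.

By (1), both flattenings of a tensor of cycle rank $k$ have rank at most $r$. So each of the two orthogonal projections loses at most $\mathrm{OPT}_{\mathbb F}(A)$, and $\|A-PCQ^*\|_F^2\le2\,\mathrm{OPT}_{\mathbb F}(A)$. The second claim follows from Pythagoras' theorem. ∎

**Precision.** We compute $P,Q,C$ to a tolerance $\gamma'$. We also round the final cores finely enough to move their tensor by at most $\gamma'$. The error bounds below then change by at most $\gamma'\mathrm{poly}(n,k,1+\|A\|_F)$, which we make smaller than $\gamma$.

When $m=2$, we choose the rational approximation to $C$ at random from a fine grid. By the Schwartz–Zippel lemma, with probability at least $0.99$,
$$C_1\text{ is invertible and }C_1^{-1}C_2\text{ has }r\text{ distinct eigenvalues}.\tag{6}$$

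### 6.2 Two Slices over the Complex Numbers

Let $\mathcal V^\circ\subset\mathbb C^{r\times r\times2}$ consist of the tensors $B$ such that $B_1$ is invertible and $B_1^{-1}B_2$ is diagonalizable with $k$ distinct eigenvalues, each of multiplicity $k$.

Diagonalizing gives cores for every element of $\mathcal V^\circ$. Conversely, generic cores in (1) give an element of $\mathcal V^\circ$. So its closure $\mathcal V$ is irreducible and contains all tensors of cycle rank at most $k$. Counting the choices of $B_1$, the eigenspaces and the eigenvalues gives, as in [BG26],
$$\dim\mathcal V=k^4+(k^4-k^3)+k.$$
Thus $\mathcal V$ has codimension $\kappa=k^3-k$ in $\mathbb C^{2k^4}$.

> **Algorithm 1.** TwoSliceCycleRankApprox$(A,k,\gamma)$
>
> 1. Compute $P,Q,C$ as in Section 6.1.
> 2. Repeat $k^{O(k^3)}$ times:
>    - Draw a complex Gaussian matrix $\Omega\in\mathbb C^{2k^4\times\kappa}$, rounded to $\mathrm{poly}(k)$ bits.
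>    - For each radius $\rho=\gamma'(4/3)^i$, $i\ge0$, up to the first that exceeds $k\|C\|_F$, search for $y\in\mathbb C^\kappa$ with $C+\Omega y\in\mathcal V^\circ$ and $\|\Omega y\|\le\rho$.
> 3. Take the solution $B=C+\Omega y$ found with the smallest radius. Return cores of $PBQ^*$.

**Theorem 6.2 (Formal version of Theorem 1.2, Part 2).** Let $A\in\mathbb C^{n\times n\times2}$ have rational real and imaginary parts. Algorithm 1 runs in time $k^{O(k^3)}\mathrm{poly}(n,|A|,\log(1/\gamma))$. With probability at least $9/10$, it returns complex cores with squared error at most $(k^2+2)\,\mathrm{OPT}_{\mathbb C}(A)+\gamma$.

*Proof.* **Each search has few variables.** Write $X=B_1^{-1}B_2$. A tensor $B$ lies in $\mathcal V^\circ$ exactly when $\det B_1\ne0$ and there are distinct $\lambda_1,\dots,\lambda_k$ with
$$\prod_{t=1}^k(X-\lambda_tI)=0,\qquad \mathrm{tr}\,X^j=k\sum_{t=1}^k\lambda_t^j\quad(0\le j<k).$$
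The first equation makes $X$ diagonalizable. The others fix the multiplicities, because the Vandermonde matrix is invertible.

Substitute $B=C+\Omega y$ and clear denominators. This gives $\mathrm{poly}(k)$ conditions of degree $\mathrm{poly}(k)$ in $O(k^3)$ real variables, so Fact 4.3 applies with $\Delta^{O(v)}=k^{O(k^3)}$.

**A random subspace contains few solutions.** Assume (6), so that $C\notin\mathcal V$. Consider the pairs $(B,\mathcal L)$ where $B\in\mathcal V$ and $\mathcal L$ is a $\kappa$-dimensional linear subspace containing $B-C$. They form a variety of dimension
$$\dim\mathcal V+(\kappa-1)\dim\mathcal V=\kappa\dim\mathcal V.$$
This equals the dimension of the Grassmannian of all such $\mathcal L$. The pairs with $B\notin\mathcal V^\circ$ have smaller dimension.

Hence, for almost every $\mathcal L$, the set $\mathcal V\cap(C+\mathcal L)$ is finite and lies in $\mathcal V^\circ$. By Fact 4.3, it then has at most $k^{O(k^3)}$ points.

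**One of them is often close to $C$.** Let $B^\star\in\mathcal V$ be nearest to $C$, at distance $\sigma>0$. Put $\beta=3k/4\ge3/2$. The ball of radius $\beta\sigma$ about $C$ contains the ball of radius $(\beta-1)\sigma$ about $B^\star$. The two parts of Fact 4.4 give
$$\mathbb E\,\big|\mathcal V\cap(C+\mathcal L)\cap\mathrm{Ball}(C,\beta\sigma)\big|\ \ge\ (1-1/\beta)^{2\dim\mathcal V}\ \ge\ 2^{-O(k^3)}.$$
The count is almost surely at most $k^{O(k^3)}$. It is therefore positive with probability at least $k^{-O(k^3)}$.

**Rounding preserves this probability.** Call $\Omega$ *good* if some $y$ has $C+\Omega y\in\mathcal V^\circ$ and $\|\Omega y\|\le\beta\sigma$. An unrounded Gaussian matrix has a uniformly random column span, so it is good with probability at least $k^{-O(k^3)}$.

Fix all but one real coordinate of $\Omega$. The good values of that coordinate are the projection of a set to which Fact 4.3 applies. They thus form at most $k^{O(k^3)}$ intervals. Rounding the coordinate to $b$ binary places changes the probability of being good by at most $k^{O(k^3)}2^{-b}$.

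Round the $O(k^7)$ coordinates one at a time. For a suitable $b=\mathrm{poly}(k)$, at least half of the probability remains.

With probability at least $0.99$, some repetition therefore uses a good matrix. That repetition finds a solution at a radius of at most $\max\{\gamma',k\sigma\}$. Since $\sigma^2=\mathrm{OPT}_{\mathbb C}(C)$, Lemma 6.1 gives the claimed error.

**Time complexity.** Line 1 takes polynomial time. Line 2 makes $k^{O(k^3)}\cdot\mathrm{poly}$ calls to Fact 4.3, each of cost $k^{O(k^3)}\cdot\mathrm{poly}$. Line 3 computes eigenspaces over the number field of the point found, and then rounds the cores. Its cost is polynomial in $n$, $\log(1/\gamma')$ and the description lengths of the input and of that point. ∎

### 6.3 One Extra Unit of Rank, and Three Slices

**Theorem 6.3 (Formal version of the remaining upper bounds).** Let $\mathbb F\in\{\mathbb R,\mathbb C\}$.

1. For $n\times n\times2$ inputs, randomized polynomial time suffices to find a tensor of cycle rank at most $k+1$ with squared error at most $2\,\mathrm{OPT}_{\mathbb F}(A)+\gamma$. Here $\mathrm{OPT}$ refers to cycle rank $k$.
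2. For $n\times n\times3$ inputs, a $3$-approximation runs in time $2^{O(k^4)}\cdot\mathrm{poly}$.

*Proof.* For Part 1, by Lemma 6.1 it suffices to write a tensor $C$ satisfying (6) with cycle rank $k+1$.

Factor the characteristic polynomial of $C_1^{-1}C_2$ over $\mathbb F$ into at most $k+1$ monic polynomials $g_t$ of degree at most $k$. Over $\mathbb C$, or when $k$ is even, use $k$ factors of degree $k$. Over $\mathbb R$ with $k$ odd, set one real root aside, form $k+1$ factors of degree $k-1$, and attach that root to one of them. The factors are coprime, so $C_1^{-1}C_2$ is similar to the direct sum of their companion matrices.

Let $Z_1$ be the identity and $Z_2$ be multiplication by $x$ on $\mathbb F[x]/(x^{k+1})$. Let $V_t$ be the inclusion of the polynomials of degree less than $\deg g_t$. Let $U_t$ reduce polynomials of degree at most $k$ modulo $g_t$. Then $U_tZ_1V_t=I$, and $U_tZ_2V_t$ is the companion matrix of $g_t$. Taking the direct sum over $t$ and permuting coordinates gives (1) with $k+1$ in place of $k$. Only polynomial root finding and linear algebra are needed.

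For Part 2, the squared error between $C$ and a tensor of the form (1) is a polynomial of degree six in $O(k^4)$ real variables. Binary search with Fact 4.3 minimizes it to within $\gamma'$ in time $2^{O(k^4)}\cdot\mathrm{poly}$. Lemma 6.1 then gives factor $3$. ∎
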